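# When Does Consent Make Selling Data to a Competitor Pareto-Improving?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that knows consumers' tastes may sell the records of consenting consumers to its competitors. Gradwohl and Tennenholtz showed that in a Hotelling duopoly this game has a Pareto-improving equilibrium alongside a collusive one. We study all pure-price equilibria when a positive fraction of consumers, however small, never consent. The outcome is governed by the fraction $\kappa$ who are willing to consent when nothing is at stake. With any number of competitors and any differentiable demand, the elasticity at each uniform price is at most $1/(1-\kappa)$. If $\kappa=0$ and demand satisfies a monotone hazard condition, an equilibrium exists, its outcome is unique up to ties, and it is Pareto-improving. In a log-concave Hotelling market with Lipschitz density, if a fraction $\kappa\le 1/2$ slightly prefer to consent and the rest prefer not to, the unique equilibrium price attains the elasticity bound exactly. Finally, a rule that withholds a random sample of the records and mandates a transfer between firms makes every equilibrium Pareto-improving, for every $\kappa$ and without the hazard condition. The rule requires no knowledge of demand.

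## 1 Introduction

Consent is the main legal safeguard on trade in personal data. Consent under European law requires an affirmative act, whereas California permits a sale unless the consumer objects. The difference costs a consumer one click, but it has a large effect on how many agree [13]. When data is used for pricing, these decisions also affect those who refuse, since each record sold changes the population that faces the buyer's uniform price.

Gradwohl and Tennenholtz [11] ask whether the sale of data to a competitor can be regulated so that everyone benefits. In a Hotelling duopoly, they show that consumer opt-in supports an equilibrium in which the firms choose a Pareto-improving sale. They also point out that it supports one in which the firms maximize joint profit at the consumers' expense. A regulator cannot choose between these equilibria. When is consent a guarantee? How much harm is done when it is not? And is there a rule that always works?

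We answer these questions in a model with one data-holder, any number of rivals, and a general distribution of tastes. As in [11], consumers first decide whether to consent, the firms then choose the sale that maximizes their joint profit, and uniform prices are pure and precede personalized ones. We add a cost of consenting, which may have either sign, and a positive fraction of consumers who never consent. Both additions may be arbitrarily small. Let $\kappa$ be the fraction of consumers whose cost is not positive.

Our first result holds for every differentiable demand system: in every equilibrium, the elasticity of each rival's demand at its uniform price is at most $1/(1-\kappa)$ (Theorem 1). Without data sharing this elasticity is 1.

Our second result concerns $\kappa=0$. Under a monotone hazard condition, an equilibrium exists and its outcome is unique up to ties. Uniform prices do not move and nobody is harmed (Theorem 2). The condition covers log-concave Hotelling markets and all oligopolies with independent log-concave values.

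Third, we show that this guarantee is sharp. Consider a log-concave Hotelling market with Lipschitz density, in which a fraction $\kappa\le1/2$ slightly prefer to consent and the rest prefer not to. The unique equilibrium price has elasticity exactly $1/(1-\kappa)$, however slight the preference (Theorem 3). With uniformly distributed consumers and transportation cost $t$, the price is $t/(2-\kappa)$ for all $\kappa\le 8/9$. In that range, consumers' total purchase surplus is lower than under a ban once $\kappa\ge0.065$.

Finally, we give a rule under which uniform prices always form a no-sharing equilibrium, and nobody is worse off than in that equilibrium (Theorem 4). The regulator withholds a random sample of the traded records, and the data-holder pays rivals a bonus on uniform-price sales to that sample. This works for every $\kappa$ and needs no hazard condition.

Two forces lie behind the first three results. One is that firms that maximize joint profit never use a record to give a rival's existing customer a better deal. A consumer on the margin of a uniform price therefore gains nothing by consenting, and at most a fraction $\kappa$ of such consumers do so. The other is that, in a duopoly, loyal customers lose from being sold and so stay anonymous. The firms can then remove a fraction $\kappa$ of the consumers whom a price cut would attract, while leaving the rival's customer base intact.

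**Related literature** The closest paper is [11]. From it we take the timing, efficient bargaining, and the distinction between the direct effect of a sale, on personalized prices, and its indirect effect, on uniform prices. Selective sharing between Hotelling competitors is also studied in [6, 10], and [9] studies the screening of a competitor who buys information.

A second strand concerns consumers who control their data. Ali, Lewis and Vasserman [1] construct disclosure equilibria that benefit every consumer, and note that multiplicity makes some coordination necessary. We use their observation that types above the anonymous price do not disclose, so that this price cannot fall. Anderson, Baik and Larson [2] give conditions under which an opt-in choice benefits consumers when targeting has an exogenous cost. Rhodes and Zhou [18] show that consumers who share data often harm those who do not, and [4, 16] study consumers who pay to hide. In these papers no competitor selects which of the consenting records to sell.

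Liu, Lu and Wang [15] study a platform that sells data to a Hotelling duopoly. They use the fact, which they credit to Chen and Zhang, that consumers with positive privacy costs do not disclose to a lone personalizing firm. A related hold-up argument underlies our Theorem 2. In their model a consenting record can reach both sellers, and anonymous prices can then rise despite positive costs. Their remedy is a cap at the no-data price, which the regulator must know.

That small costs can select an equilibrium goes back to Diamond [7]. Costly disclosure and senders who cannot disclose go back to Jovanovic [14] and Dye [8]. Our rule uses the inverse-probability weights of Horvitz and Thompson [12], and [3] uses rare large payments to provide incentives in a similar way.

## 2 The Model

There is a data-holder $B$, indexed by $0$, and there are rivals $1,\dots,n$. Production is costless and prices are nonnegative. Each of a unit mass of consumers buys at most one good and has values $v=(v_0,\dots,v_n)\in[0,V]^{n+1}$. Firm $B$ knows each consumer's $v$, which we call her *record*. The rivals know only its distribution.

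Write $x_i=v_i-v_0$ and $\bar x=\max_{i\ge1}x_i$. We assume that $(x_1,\dots,x_n)$ has a density and that each rival is the favorite firm of a positive mass of consumers.

The *Hotelling market* of [11] has one rival, called $A$. A consumer's location $\theta\in[0,1]$ has distribution $F$ with a continuous positive density $f$. Her values are $v_1=V-t\theta$ and $v_0=V-t(1-\theta)$, where $V>2t$.

A consumer who consents bears a cost $c$. It is unobserved by firms, independent of $v$, and has distribution function $K$. A negative cost arises when refusing takes effort or consent is rewarded. Let
$$\kappa=K(0).$$
Until Section 7 we assume $K(V)<1$, so that some consumers never consent.

The order of events is as follows.

1. Consumers decide whether to consent. Let $a(v)$ be the fraction of type $v$ who do.
2. The firms agree on lump-sum payments and a *mechanism* $s$. It gives the record of a consenting consumer $v$ to the set of rivals $T$ with probability $s(T\mid v)$. The choice $T=\emptyset$ means no sale.
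3. The rivals simultaneously post uniform prices $p=(p_1,\dots,p_n)$.
4. Firm $B$ and the rivals in $T$ make personalized offers, which replace those rivals' uniform prices. The consumer then buys.

The last stage has the usual Bertrand outcome [19]. Say that firm $j$ *bids* $v_j$ if $j\in T\cup\{0\}$, and $v_j-p_j$ otherwise. The highest bid wins, and ties have probability zero. If the winner uses its uniform price, the consumer's utility $u(v,T,p)$ is the winning bid. If the winner personalizes, her utility is the second-highest bid, or zero if that is greater. Joint profit $\pi(v,T,p)$ is the winner's value minus $u(v,T,p)$.

In particular,
$$u(v,\emptyset,p)=\max\{0,\ \max_{j\ge1}(v_j-p_j)\}.$$
Call $v$ a *customer of $B$ at $p$* if $B$ wins when $T=\emptyset$. Firm $B$'s revenue from an unsold consumer is
$$m(v,p)=\big(v_0-u(v,\emptyset,p)\big)^+ .$$
It is nondecreasing in $p$ and is zero for the rivals' customers.

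Fix $a$, $s$ and $p_{-i}$, and let $L_i(z)$ be the mass of consumers who buy at rival $i$'s uniform price when that price is $z$. This price does not affect what $i$ earns from the records it holds. So $p$ is an equilibrium of stage 3 exactly when each $p_i$ maximizes $zL_i(z)$, and we then say that $s$ *sustains* $p$. Let $J(s,p)$ denote total profit, given $a$.

**Definition 1.** A triple $(a,s,p)$ is an *equilibrium* if the following hold.

- **(E1)** A consumer consents if $c<g(v)$ and refuses if $c>g(v)$, where
$$g(v)=\sum_T s(T\mid v)\,\big[u(v,T,p)-u(v,\emptyset,p)\big].$$
- **(E2)** Given $a$, the mechanism $s$ sustains $p$, and $(s,p)$ maximizes $J$ among all pairs with this property.
- **(E3)** If $a(v)=0$, then $s(\cdot\mid v)$ maximizes $\pi(v,\cdot,p)$.

Condition (E2) is the efficient bargaining of [11], with random mechanisms allowed. Condition (E3) plays the role of their ban on empty threats. A lone consumer who unexpectedly consents cannot move prices, so the firms use her record in the most profitable way.

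An equilibrium is *Pareto-improving* relative to a no-sharing equilibrium $p^*$ if total profit is at least its level at $p^*$, and every consumer's expected utility, net of consent costs, is at least $u(v,\emptyset,p^*)$. Lump-sum payments can then make every firm weakly better off. The improvement is *strict* if total profit rises.

## 3 No Data-Sharing

Without sharing, rival $i$'s demand is
$$D_i(p)=\Pr\Big[x_i-p_i>\max\{0,\ \max_{j\neq i}(x_j-p_j)\}\Big].$$
A *no-sharing equilibrium* is a price vector at which each $p_i$ maximizes $zD_i(z,p_{-i})$. Until Section 7 we assume that $D_i$ is differentiable in $p_i$ wherever $p_i>0$ and $D_i>0$. At such points let
$$h_i(p)=-\frac{\partial D_i(p)/\partial p_i}{D_i(p)},$$
so that $p_ih_i(p)$ is the elasticity of demand.

**Definition 2.** The market is *regular* if $h_i(p)\ge h_i(q)$ whenever both are defined and $p_i-q_i\ge\max\{0,\max_j(p_j-q_j)\}$.

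With one rival this is the monotone hazard rate condition. A Hotelling market is therefore regular exactly when $F$ is log-concave on $(0,1/2)$. The next facts are standard (cf. [5, 17]), and we prove them for completeness.

**Proposition 1.** *A regular market has a unique no-sharing equilibrium $p^*$. It is the unique solution of $p_ih_i(p)=1$ for all $i$. If $v_0,\dots,v_n$ are independent with log-concave densities, the market is regular.*

**Proof.** Profits are continuous on $[0,V]^n$, and regularity makes them log-concave in own price where they are positive. A game with compact convex strategy sets and continuous, own-quasiconcave payoffs has a pure equilibrium. Each rival can earn a positive profit, so every equilibrium solves the first-order conditions. Suppose $p\ne q$ both solve them, labeled so that $\max_j(p_j-q_j)>0$, with the maximum attained at $i$. Then $p_ih_i(p)>q_ih_i(q)$, a contradiction.

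For the last claim, let $v_j$ have density $f_j$ and distribution function $F_j$, and put $p_0=q_0=0$. Then $D_i(p)=\int f_i(y)G_p(y)\,dy$, where $G_p(y)=\prod_{j\ne i}F_j(y-p_i+p_j)$. This is differentiable in $p_i$, since the convolution of two bounded densities is continuous. Take $p,q$ as in Definition 2 and $\eta>0$. The difference $D_i(p)D_i(q_i+\eta,q_{-i})-D_i(p_i+\eta,p_{-i})D_i(q)$ equals
$$\iint_{y<y'}\big[f_i(y')f_i(y+\eta)-f_i(y)f_i(y'+\eta)\big]\big[G_p(y')G_q(y)-G_p(y)G_q(y')\big]\,dy\,dy'.$$
Both brackets are nonnegative, because $f_i$ and each $F_j$ are log-concave. Dividing by $\eta$ and letting $\eta\to0$ gives $h_i(p)\ge h_i(q)$. ∎

**Example 1.** In the uniform Hotelling market, $D(p)=(t-p)/(2t)$, $h(p)=1/(t-p)$, and $p^*=t/2$.

## 4 The Indirect Effect under Consent

We begin with two observations. Selling a record only raises bids, so
$$L_i(z)\le D_i(z,p_{-i}).\tag{1}$$
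Also, (E1) implies $a\le K(V)<1$, so each rival can earn a positive profit from the consumers who refuse. Every sustained $p$ therefore has $p_i>0$ and $D_i(p)>0$.

With several rivals, the firms could make consent attractive to anyone by selling her record to two rivals who then compete for her. The next lemma shows that they never do.

**Lemma 1.** *If $u(v,T,p)>u(v,\emptyset,p)+m(v,p)$, then $T$ does not maximize $\pi(v,\cdot,p)$. In every equilibrium, $a(v)\le K(m(v,p))$ for almost every $v$.*

**Proof.** The hypothesis says that $u(v,T,p)$ exceeds $v_0$ and every $v_j-p_j$. The two highest bids must then both come from rivals in $T$. Let $i$ be the winner, and replace $T$ by $\{i\}$. Rival $i$ still wins, and the consumer's utility falls to at most $\max\{v_0,u(v,\emptyset,p)\}$. Joint profit therefore rises strictly.

The replacement changes no $L_j(z)$. Rival $i$ personalizes in both cases. A rival $j\in T\setminus\{i\}$ now bids $v_j-z<v_i$, and so still makes no sale at its uniform price. A rival $j\notin T$ wins, in both cases, exactly when $v_j-z>v_i$.

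Hence, by (E2), such sales have mass zero in equilibrium. So $g(v)\le m(v,p)$ for almost every $v$ with $a(v)>0$, and (E1) gives the claim. ∎

**Theorem 1.** *Suppose demand is differentiable and $K(V)<1$. In every equilibrium and for every rival $i$,*
$$p_ih_i(p)\le\frac1{1-\kappa}.$$
*If the market is also regular, no consumer loses more than $\frac{\kappa}{1-\kappa}\max_ip_i^*$ relative to no sharing.*

**Proof.** Consider a price cut from $p_i$ to $p_i-\eta$. A consumer who would buy from $i$ at the lower price, if unsold, has $v_i-p_i>v_0-\eta$, and so $m(v,p)<\eta$. By Lemma 1, at least a fraction $1-K(\eta)$ of such consumers refuse. The cut loses no buyer, so
$$L_i(p_i-\eta)-L_i(p_i)\ge\big(1-K(\eta)\big)\big[D_i(p_i-\eta,p_{-i})-D_i(p)\big].$$
The cut is unprofitable, so by (1),
$$(p_i-\eta)\big[L_i(p_i-\eta)-L_i(p_i)\big]\le\eta L_i(p_i)\le\eta D_i(p).$$
Combine the two inequalities, divide by $\eta$, and let $\eta\downarrow0$. Since $K(\eta)\to\kappa$, the first claim follows.

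A consumer can always refuse, so her loss is at most $\Delta^+$, where $\Delta=\max_j(p_j-p_j^*)$. Suppose $\Delta>0$ is attained at $i$. Regularity gives $h_i(p)\ge h_i(p^*)=1/p_i^*$. Hence $p_i\le p_i^*/(1-\kappa)$, which is to say $\Delta\le\kappa p_i^*/(1-\kappa)$. ∎

## 5 Consumer Opt-In

Suppose now that consenting is costly to everyone, so that $\kappa=0$. Call a mechanism *myopic at $p$* if it maximizes $\pi(v,\cdot,p)$ for every $v$.

**Lemma 2.** *Let $p^*$ be a no-sharing equilibrium, and suppose only customers of $B$ at $p^*$ consent.*

1. *Every mechanism sustains $p^*$.*
2. *The largest joint profit from a customer of $B$ at $p^*$ is $\max\{\bar x,m(v,p^*)\}$.*
3. *If $s$ is myopic at $p^*$, then $J(s',p)\le J(s,p^*)$ for every $s'$ and every $p\le p^*$.*

**Proof.** Inequality (1) holds with equality at $z=p_i^*$, which gives part 1.

At any prices $p$, a winning rival leaves the consumer at least $v_0$, and so earns at most $\bar x$. If $B$ wins, it earns at most $m(v,p)$. For a customer of $B$, the second bound is attained by $T=\emptyset$. The first, if positive, is attained by selling only to her favorite rival. This gives part 2.

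For part 3, let $\ell(v,p)$ be what an unsold consumer pays to the rivals. We claim that moving from $(s,p^*)$ to $(s',p)$ raises the joint profit from any consumer by at most $\ell(v,p)-\ell(v,p^*)$. For a consumer who refuses, profit is $\ell+m$, and $m$ weakly falls. For one who consents, profit weakly falls by the previous paragraph, while $\ell(v,p^*)=0$. Integrating,
$$J(s',p)-J(s,p^*)\le\sum_i\big[p_iD_i(p)-p_i^*D_i(p^*)\big].$$
Each term is nonpositive, since $p_iD_i(p)\le p_iD_i(p_i,p^*_{-i})\le p_i^*D_i(p^*)$. ∎

**Theorem 2.** *Suppose the market is regular, $K(V)<1$, and $\kappa=0$. An equilibrium exists, and every equilibrium has $p=p^*$ and is Pareto-improving.*

*Write $m=m(v,p^*)$. Apart from a null set and the ties $c=m$ and $m=\bar x$, the consumers who consent are exactly those with*
$$c<m<\bar x .$$
*Each of them switches from $B$ to her favorite rival. She gains $m-c$, and the firms gain $\bar x-m$. All other consumers trade as they would without sharing.*

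**Proof.** *Prices.* Take any equilibrium. The rivals' customers have $m(v,p)=0$, so by Lemma 1 almost all of them refuse. Thus $L_i(z)=D_i(z,p_{-i})$ for $z\ge p_i$. Since a price increase is unprofitable, $p_ih_i(p)\ge1$. Theorem 1 gives the reverse inequality, so $p=p^*$ by Proposition 1. Each consumer can refuse and the firms can sell nothing, so the equilibrium is Pareto-improving.

*Trade.* By Lemma 2, every mechanism sustains $p^*$. Conditions (E2) and (E3) then force $s$ to be myopic almost everywhere. Consider a customer of $B$. If $\bar x<m$, every optimal $T$ leaves her buying from $B$ at price $m$, so $g=0$ and she refuses. If $\bar x>m$, every optimal $T$ has her buy from her favorite rival at price $\bar x$. Her utility is then $v_0$, so $g=m$.

*Existence.* Let $s$ be myopic at $p^*$, and let consumers best respond to $(s,p^*)$. Then (E1) and (E3) hold. The first part of Lemma 1 gives $g\le m$, so only customers of $B$ consent, and $s$ sustains $p^*$. By Lemma 2, (E2) follows once we show that every sustained $p$ satisfies $p\le p^*$.

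Suppose instead that $\max_j(p_j-p_j^*)>0$, attained at $i$. A consumer who would buy from $i$ at a price $z>p_i^*$ has $x_i>p_i^*$, and so has refused. Hence $L_i(z)=D_i(z,p_{-i})$ near $p_i$, which gives $p_ih_i(p)=1$. But regularity gives $p_ih_i(p)\ge p_i/p_i^*>1$. ∎

**Example 2.** In a regular Hotelling market, the consumers sold are those with $p^*/2<x_1<p^*-c$. As costs and the fraction who never consent vanish, this becomes the interval of locations
$$\Big[\tfrac12-\tfrac{p^*}{2t},\ \tfrac12-\tfrac{p^*}{4t}\Big],$$
which is $[1/4,3/8]$ in the uniform case. This is the strictly Pareto-improving mechanism of [11, Proposition 3]. There it is one equilibrium outcome among several, and here it is the limit of the only one.

## 6 Consent by Default

We now turn to $\kappa>0$. Throughout this section the market is Hotelling, $f$ is Lipschitz, and we normalize $t=1$.

### 6.1 The Setting

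Consent costs take the following form, with $0<\kappa<1$ and $0<\varepsilon\le\bar\varepsilon$:

> **(D)** A fraction $\kappa$ of consumers have $c\in[-\bar\varepsilon,-\varepsilon]$. The others have $c\ge\varepsilon$, and $K(V)<1$.

We measure the size of the friction by $\rho=\bar\varepsilon^2/\varepsilon$, so that $\rho\ge\bar\varepsilon$. In the leading case, a fraction $\kappa$ face the default "yes," overriding a default costs $\varepsilon$, and $\rho=\varepsilon$.

Index consumers by $x=x_1=1-2\theta$. Let $\varphi$ be the density of $x$, so that $D(z)=\int_z^1\varphi$, and define
$$\beta=\Pr[x<0],\qquad \Lambda=2\max\varphi+\operatorname{Lip}(\varphi).$$
A mechanism is now a probability of sale $s(x)$, and every sustained price lies in $(0,1)$. At such a price $p$, a sold consumer yields joint profit $|x|$. An unsold consumer yields $p$ if $x>p$, and $p-x$ otherwise. A sale therefore has a positive direct effect on profit exactly when $x>p/2$.

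If consumers best respond to $(s,p)$, their gain from consenting is $g(x)=s(x)(p-x^+)$. It follows that
$$a(x)\ge\kappa\ \text{ for }x<p+\varepsilon,\qquad a(x)\le\kappa\ \text{ for }x>(p-\varepsilon)^+.\tag{2}$$
Given this $a$, suppose some mechanism sustains a price $z>p-\varepsilon$. Let $M(z)$ be the mass of consumers above $z$ that it sells, so that $L(z)=D(z)-M(z)$. A small price cut is unprofitable, so (2) gives $(1-\kappa)z\varphi(z)\le L(z)$. Equivalently,
$$M(z)\le\Gamma(z):=D(z)-(1-\kappa)z\varphi(z).\tag{3}$$
The function $\Gamma$ is $\Lambda$-Lipschitz.

**Lemma 3.** *In every equilibrium, almost no consumer with $x>p+\bar\varepsilon$ is sold.*

**Proof.** Suppose $X=\{x>p+\bar\varepsilon: a(x)s(x)>0\}$ has positive measure. Some consumers of each type in $X$ consent, so $s(x)(x-p)\le\bar\varepsilon$, and hence $s(x)<1$. Thus each such type has both sold and unsold consenters.

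Split $X$ into a lower and an upper part, each of positive measure. Sell a small mass less from the lower part and the same mass more from the upper part. Then $L(z)$ is unchanged for $z\le p$ and weakly lower for $z>p$, so $p$ is still sustained. The newly sold consumers pay more than those they replace, so $J$ rises. This contradicts (E2). ∎

### 6.2 Failure of the Pareto Improvement

The Pareto-improving equilibrium of [11] exists for every $F$. We first show that for every $F$ with Lipschitz density, regular or not, any $\kappa>0$ destroys it.

**Proposition 2.** *Fix $F$ and $\kappa$, and assume (D). If $\rho$ is small enough, the price in every equilibrium exceeds every no-sharing equilibrium price. In particular, no equilibrium is Pareto-improving.*

**Proof.** Let $R(z)=zD(z)$, let $p^*$ be its largest maximizer, and suppose an equilibrium has $p\le p^*$. Let $s'$ sell exactly the consenters in $(p/2,p+\varepsilon)$. This mechanism is myopic at $p$ below $p+\varepsilon$, so Lemma 3 gives $J(s',p)\ge J(s,p)-\Lambda\bar\varepsilon^2$.

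We claim that $s'$ sustains some $z\ge p+\varepsilon/2$. If $p+\varepsilon\le p^*$, it sustains $p^*$. Otherwise the price $p+\varepsilon$ earns $R(p+\varepsilon)\ge R(p^*)-\Lambda\varepsilon^2$, because $R'$ is $\Lambda$-Lipschitz and vanishes at $p^*$. By (2), a price $y<p+\varepsilon/2$ earns at most $R(y)-y\kappa(\min\varphi)\varepsilon/2$. For small $\varepsilon$ this is below $R(p^*)-\Lambda\varepsilon^2$: use $R(y)\le y$ when $y<R(p^*)/2$, and $R(y)\le R(p^*)$ otherwise. This proves the claim.

Under $s'$, moving from $p$ to $z$ does not lower $A$'s profit, and it raises $B$'s by at least $\beta(z-p)$. Hence $J(s',z)-J(s,p)\ge\varepsilon(\beta/2-\Lambda\rho)$, which is positive for small $\rho$. This contradicts (E2). So $p>p^*$, and every consumer who refuses is harmed. ∎

### 6.3 The Equilibrium Price

Suppose now that $F$ is log-concave on $(0,1/2)$. The elasticity $zh(z)$ then increases strictly and continuously from $0$ to $\infty$ on $(0,1)$. For $k\in[0,1)$, define $p_k$ by
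$$p_k\,h(p_k)=\frac1{1-k}.$$
Thus $p_0=p^*$. The function $\Gamma$ vanishes at $p_\kappa$ and is negative above it. Let $\bar\kappa=8/9$ if $f$ is nonincreasing on $[0,1/2]$, and $\bar\kappa=1/2$ otherwise.

**Theorem 3.** *Consider a regular Hotelling market with Lipschitz density, and assume (D) with $\rho<\beta/(2\Lambda)$.*

1. *If $\kappa\le\bar\kappa$, an equilibrium exists, and every equilibrium has $p=p_\kappa$. Up to a null set, the consumers sold are those with $p_\kappa/2<x<p_\kappa$ and $c<p_\kappa-x$.*
2. *If $\kappa>\bar\kappa$, every equilibrium has $p_{\bar\kappa}-\varepsilon<p\le p_\kappa$.*

The idea is that at any lower price, the firms hold enough consents to push the price up slightly. The proof must check that $A$ does not answer with a large price cut, and that the push is profitable. Let $s_q$ be the mechanism that sells exactly the consenters in $(q/2,q)$.

**Lemma 4.** *Let $k\le\bar\kappa$ and $q\in[p^*,p_k]$. If $q=p^*$, or if $a\ge k$ on $(q/2,q)$, then $s_q$ sustains $q$.*

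**Proof.** We have $L=D$ on $[q,1]$. The case $q=p^*$ follows from (1). In the other case, no price increase is profitable, because $zD(z)$ decreases beyond $p^*$. It remains to show that $L(yq)/D(q)\le1/y$ for all $y\in(0,1)$.

Let $\gamma=1/(1-k)$, so that $h(q)\le\gamma/q$. Let $\omega$ equal $1/\gamma$ on $(1/2,1)$ and $1$ on $(0,1/2]$. Then
$$\frac{L(yq)}{D(q)}\le1+\int_y^1\omega(r)\,\frac{q\,\varphi(rq)}{D(q)}\,dr.\tag{4}$$

Suppose first that $f$ is nonincreasing on $[0,1/2]$, so that $\gamma\le9$. Then $\varphi$ is nondecreasing on $[0,1]$, and $q\varphi(rq)/D(q)\le\gamma$. For $y\ge1/2$, the right side of (4) is at most $2-y\le1/y$. For $y<1/2$ it is at most $6-9y$, and $y(6-9y)=1-(1-3y)^2\le1$.

Otherwise $\gamma\le2$. Since $h\le\gamma/q$ on $(0,q]$, we have $D(rq)\le D(q)e^{\gamma(1-r)}$, and so $q\varphi(rq)/D(q)\le\gamma e^{2-2r}$. For $y\ge1/2$, the inequality $e^{1-r}\le1/r$ bounds (4) by $1+\int_y^1r^{-2}dr=1/y$. For $y<1/2$, (4) is at most
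$$1+\int_{1/2}^1e^{2-2r}dr+\int_y^{1/2}2e^{2-2r}dr=e^{2-2y}-\frac{e-1}2 .$$
So we need $\psi(y):=e^{2-2y}-1/y\le(e-1)/2$. We have $\psi'(y)=y^{-2}\big[1-2(ye^{1-y})^2\big]$, and $ye^{1-y}$ increases on $(0,1)$. Hence $\psi$ is maximized at the point $y_0$ with $y_0e^{1-y_0}=1/\sqrt2$. Since $0.38\,e^{0.62}<0.7065<1/\sqrt2$, we have $y_0>0.38$. Therefore
$$\psi(y_0)=\frac{(1/y_0-1)^2-1}{2}<\frac{(31/19)^2-1}2<\frac{e-1}2 .\qquad∎$$

**Lemma 5.** *Let $\rho<\beta/(2\Lambda)$, let $s_q$ sustain $q$, and let $0<z<q$. Suppose $s$ sells almost nobody above $q+\bar\varepsilon$, and sells mass $M$ above $q$. If $q-z\ge\varepsilon$ or $M\le\Lambda(q-z)$, then $J(s_q,q)>J(s,z)$.*

**Proof.** We compare $(s_q,q)$ with $(s,z)$ group by group.

- Each consumer with $x<0$ yields at least $q-z$ more.
- Each consenter in $(0,q)$ now yields $\max\{x,q-x\}$, which is at least what she yielded before.
- Each refuser in $(0,z)$ yields more.
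- The rest are the refusers in $(z,q)$, whose mass we call $N$, and all consumers above $q$. They now yield at least $qD(q)$. Before, they yielded at most $z(D(q)+N)+(q-z+\bar\varepsilon)M$.

Since $s_q$ sustains $q$, we have $qD(q)\ge z(D(q)+N)$. Therefore
$$J(s_q,q)-J(s,z)\ge(\beta-M)(q-z)-\bar\varepsilon M.$$
Now $M\le\Lambda\bar\varepsilon\le\Lambda\rho$, and either hypothesis gives $\bar\varepsilon M\le\Lambda\rho(q-z)$. The difference is thus at least $(\beta-2\Lambda\rho)(q-z)>0$. ∎

**Proof of Theorem 3.** Let $(a,s,p)$ be an equilibrium. Theorem 1 gives $p\le p_\kappa$.

*Uniqueness.* Let $\kappa\le\bar\kappa$ and suppose $p<p_\kappa$. Put
$$q=\max\big\{p^*,\ \min\{p+\varepsilon,\ p_\kappa\}\big\}>p .$$
Either $q=p^*$ or $q\le p+\varepsilon$, so $s_q$ sustains $q$ by (2) and Lemma 4. Also, either $q-p\ge\varepsilon$ or $q=p_\kappa$. In the latter case, (3) bounds the mass that $s$ sells above $q$ by $\Gamma(p)\le\Lambda(q-p)$. By Lemmas 3 and 5, $J(s_q,q)>J(s,p)$, contradicting (E2). So $p=p_\kappa$.

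At this price, (3) shows that almost nobody above $p$ is sold. Among mechanisms with that property, $s_p$ is the unique maximizer of $J(\cdot,p)$ up to null sets, since $a\ge\kappa>0$ below $p$. It also sustains $p$. Hence $s=s_p$ almost everywhere below $p$, and (E1) determines who consents.

*Existence.* Let $\kappa\le\bar\kappa$ and $p=p_\kappa$. Let $s=1$ on $(p/2,p)\cup(p+\bar\varepsilon,1]$ and $s=0$ elsewhere, and let consumers best respond. Then $a=0$ above $p+\bar\varepsilon$, where selling is myopic, and $a\ge\kappa$ elsewhere. So (E3) holds. On consenters $s$ agrees with $s_p$, and so it sustains $p$ by Lemma 4.

For (E2), let $s'$ sustain $z$. Note that $s'$ cannot sell anyone above $p+\bar\varepsilon$. If $z\le p-\varepsilon$, Lemma 5 gives $J(s',z)<J(s,p)$. If $z>p-\varepsilon$, then (3) gives $\Gamma(z)\ge0$, so $z\le p$ and $M(z)\le\Lambda(p-z)$. For $z<p$, Lemma 5 applies again. For $z=p$, almost nobody above $p$ is sold, and $s_p$ is optimal.

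*Part 2.* Suppose $\kappa>\bar\kappa$ and $p\le p_{\bar\kappa}-\varepsilon$. Put $q=\max\{p^*,p+\varepsilon\}$. By (2) and Lemma 4 with $k=\bar\kappa$, $s_q$ sustains $q$. Lemmas 3 and 5 again contradict (E2). ∎

**Example 3.** With uniformly distributed consumers, $\beta=1/2$, $\Lambda=1$ and $\bar\kappa=8/9$. For every $\rho<1/4$ and every $\kappa\le8/9$, the equilibrium price is
$$p=\frac1{2-\kappa}.$$
For larger $\kappa$, every equilibrium price exceeds $0.9-\varepsilon$, against $0.5$ without sharing.

For $\kappa\le8/9$, each unsold consumer loses $p-1/2$, and more than three quarters of all consumers are unsold. Total purchase surplus changes by at most
$$-\Big(p-\frac12\Big)+\frac12\int_{p/2}^p(p-x)\,dx=\frac12-p+\frac{p^2}{16}.$$
This is negative when $p>8-\sqrt{56}$, and so whenever $\kappa\ge0.065$.

## 7 Pareto-Improving Data-Sharing in Every Market

A regulator may be unable to ensure that $\kappa=0$, or to verify that the market is regular. In this section we drop regularity, differentiability, and all assumptions on $K$. In particular, consent may be free, as in [11].

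Fix $\delta\in(0,1)$. Call a record *selected* if the mechanism assigns it a set $T\neq\emptyset$. The *$\delta$-holdback rule* keeps the consent requirement and adds three provisions.

1. After uniform prices are posted, each selected record is withheld with probability $\delta$, and that consumer is treated as unsold. Otherwise the record is delivered.
2. If a consumer whose record is withheld buys from rival $i$, then $B$ pays $i$ a bonus of $(1/\delta-1)p_i$.
3. If a consumer whose record is delivered buys at a uniform price, that revenue goes to the regulator.

The third provision is vacuous with one rival. The outcome of the last stage is as before, because $B$ already wins whenever it can do so at a nonnegative price. Equilibrium is as in Definition 1, with $u$ and $\pi$ replaced by their expectations under the rule.

**Theorem 4.** *Under the $\delta$-holdback rule, the following hold for every market of Section 2 and every distribution of consent costs.*

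1. *For every $a$ and $s$, the pure equilibria of the uniform-pricing stage are exactly the no-sharing equilibria.*
2. *Every equilibrium $(a,s,p)$ is Pareto-improving relative to the no-sharing equilibrium $p$. An equilibrium exists if there is exactly one no-sharing equilibrium.*
3. *In every Hotelling market with $c\equiv0$, an equilibrium exists. In every equilibrium the selected consumers are, up to a null set, those with $p/2<x_1<p$, and no bonus is paid.*

**Proof.** Fix $p_{-i}$ and let rival $i$ post $z$. Let $I(v,z)$ indicate that consumer $v$, if unsold, would buy from $i$. An unselected consumer brings $i$ the revenue $zI(v,z)$. A selected consumer brings it, in expectation,
$$\delta\cdot\frac z\delta\,I(v,z)+(1-\delta)\,b,$$
where $b$ is $i$'s profit if the record is delivered. If $i\in T$, then $b$ comes from a personalized offer and does not depend on $z$. If $i\notin T$, then $b=0$. So $i$'s total profit is $zD_i(z,p_{-i})$ plus a term independent of $z$. This proves part 1.

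In any equilibrium, then, $p$ is a no-sharing equilibrium. A consumer who refuses obtains $u(v,\emptyset,p)$, and firms that select nothing obtain their no-sharing profit. So the equilibrium is Pareto-improving. If $p^*$ is the only no-sharing equilibrium, every mechanism sustains $p^*$ and nothing else. A mechanism that is myopic at $p^*$, together with the consumers' best responses, is then an equilibrium. This proves part 2.

For part 3, part 1 and conditions (E2) and (E3) force $s$ to be myopic almost everywhere. So a consenter is selected exactly when $x_1>p/2$. Such a consumer gains $(1-\delta)(p-x_1)$ by consenting, so she consents if $x_1<p$ and refuses if $x_1>p$. All withheld consumers therefore buy from $B$, and no bonus is paid.

For existence, let $p$ be the largest no-sharing price, let $s$ be myopic at $p$, and let exactly the consumers in $(p/2,p)$ consent. Conditions (E1) and (E3) hold. Total profit under the rule equals total profit without it at consent rate $(1-\delta)a$. Every sustained price is at most $p$, so (E2) follows from part 3 of Lemma 2, whose proof used none of the dropped assumptions. ∎

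By part 3, in the model of [11] every equilibrium implements their Pareto-improving mechanism on all but a fraction $\delta$ of its consumers. The regulator needs to know neither $F$ nor $t$.

**Example 4.** In the uniform Hotelling market with free consent, every equilibrium has price $t/2$ and selects the locations $[1/4,3/8]$. Firms and consumers each gain $(1-\delta)t/64$ at least: consumers gain exactly this amount, and firms gain twice as much.

**Remark.** Part 1 holds however $a$ and $s$ arise. Consumers therefore remain protected if the firms commit to a mechanism before asking for consent, or pay for consent. The rule does require that the regulator can audit purchases, and that the firms cannot undo the bonus through side payments contingent on prices or sales.

## 8 Conclusion

Whether consent disciplines the sale of data to competitors depends on the consumers who have nothing at stake. If they all refuse, then in regular markets with some consumers who never consent, every equilibrium is Pareto-improving. If a fraction $\kappa$ of them agree, elasticities can rise to $1/(1-\kappa)$, and under the conditions of Theorem 3 they do. Withholding a random sample of records, with a matching bonus, removes the indirect effect altogether.

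We have not determined the exact price for $\kappa>0$ with several rivals. In the Hotelling market with $\kappa>\bar\kappa$, we bound equilibrium prices but do not prove existence. Mixed uniform prices are outside our analysis.
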